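# Bethe beyond Nishimori: local rules asymptotically minimize the Bethe free energy of sparse weighted Erdős–Rényi graphs at every temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit of the global minimum of the Bethe free energy for pairwise models with finitely many spin values on Erdős–Rényi graphs of fixed mean degree. The interactions may be any integrable function of independent node features and independent edge noise, so they can be frustrated, mutually dependent and arbitrarily strong. We prove that the minimum per node is asymptotically approached by *local rules*, which read only a bounded neighbourhood of each node, features included. The proof rests on a deterministic inequality comparing the Bethe entropy with that of a local average. For the random bond Ising model, it follows that the limiting depth of the minimum below the paramagnetic value is maximal at the Nishimori temperature. Below the detection threshold this depth vanishes at all temperatures. For $\pm J$ weights with hidden classes and fixed parameters, we give a polynomial-time algorithm that finds the minimum within $\varepsilon n$ at any temperature, with high probability.

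**Keywords**: Bethe free energy, mismatched inference, random graphs, local algorithms.

## 1. Introduction

### 1.1 From the paramagnetic point ...

Dall'Amico, Couillet and Tremblay [1] consider a student who observes a sparse weighted graph and fits an Ising model at inverse temperature $\beta$. The value $\beta_{\rm N}$ used by the teacher, the *Nishimori temperature*, is unknown. They argue that, when the classes are detectable, the Hessian of the Bethe free energy at the paramagnetic point loses positivity at the ferromagnetic transition and recovers it at $\beta_{\rm N}$. Rigorous results on this matrix for block models of bounded mean degree are given in [2, 3].

In their picture, the spin-glass directions touch zero but never become negative. Only the planted signal lowers the free energy. This is a statement about second derivatives at one point, and we ask whether it has a counterpart for the whole function.

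### 1.2 ... to the whole Bethe landscape

The stationary points of the Bethe free energy are the fixed points of belief propagation [4]. The function is not convex once a component of the graph has two cycles [5]. Its global minimum is well understood for attractive models [6, 7, 8], through arguments that frustration destroys.

On sparse random graphs, the closest results express the *true* free energy through laws of messages, on the Nishimori line [9] or through Bethe states [10]. They do not bound the Bethe functional over all pseudo-marginals of the observed graph. In the dense setting, Fan, Mei and Montanari [11] control the global minimum of the TAP free energy at matched temperature and large signal strength.

At a low, mismatched temperature one expects exponentially many fixed points, each depending on the entire graph. A result on the global minimum has to control all of them.

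### 1.3 Our contribution: local rules reach the global minimum

All results on random graphs below concern a fixed mean degree and $n\to\infty$.

i) For every pairwise model with integrable interactions generated by node features and edge noise, the minimum per node converges to the best value of a local rule (Theorem 1). No condition on the temperature is needed.

ii) On bounded-degree graphs whose small subgraphs are nearly forests, local averaging lowers the Bethe entropy by at most a quantity that measures the hidden structure of the graph (Theorem 2). This inequality is deterministic and is the core of the article.

iii) In the model of [1], with integrable weights, the limiting depth of the minimum is maximal at $\beta_{\rm N}$ (Theorem 3). For $\pm J$ weights the minimum can be approximated in polynomial time at every $\beta$, without knowing the classes (Theorem 4).

Several ingredients are borrowed. The functional $F$ below, its monotonicity and its counting interpretation are due to Bowen [12]; see [13, 14] for their use on random graphs. Splitting an extremal example is modelled on the critical-subspace induction of [15]. Replacing edges by one-sided random labels is inspired by Gaussian comparison [16].

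Section 2 defines the model. Section 3 proves Theorems 1 and 2, and Section 4 treats node classification. Two lemmas are proved in the appendices.

**Notation.** $H$, $I$ and $D$ denote entropy, mutual information and relative entropy, and $h$ is the binary entropy. We write w.h.p. for "with probability tending to one".

## 2. Basic properties of the Bethe free energy

### 2.1 The model and its local rules

**Definition 1 (Generative model).** Let $G$ be an Erdős–Rényi graph on $V=[n]$ with edge probability $c/n$. Nodes carry features $t_i$ and edges carry noises $u_e$, all independent and uniform on $[0,1]$. Spins take values in $[q]$. The fields and interactions are
$$\theta_i=\Theta_0(t_i)\in\mathbb R^q,\qquad \theta_{ij}=\theta_{ji}^{T}=\Theta(t_i,t_j,u_{ij})\in\mathbb R^{q\times q},$$
where $\Theta_0$ and $\Theta$ are fixed integrable functions.

*Pseudo-marginals* $\mu$ consist of a law $\mu_i$ on $[q]$ for each node and a coupling $\mu_{ij}$ of $\mu_i$ and $\mu_j$ for each edge. Set
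$$S(\mu)=\frac1n\Big[\sum_iH(\mu_i)-\sum_eI(\mu_e)\Big],\qquad \Phi(\mu)=S(\mu)+\frac1n\Big[\sum_i\langle\mu_i,\theta_i\rangle+\sum_e\langle\mu_e,\theta_e\rangle\Big].$$
Here $S$ is the Bethe entropy per node and $-n\Phi$ is the Bethe free energy. We therefore maximize $\Phi$.

**Definition 2 (Local rule).** Give the half-edges independent auxiliary uniform marks. A local rule $\varphi$ assigns pseudo-marginals to every finite marked graph, measurably and invariantly under isomorphisms. Each $\mu_i$ and $\mu_e$ may depend only on a marked ball of fixed radius.

By local convergence to the Poisson Galton–Watson tree with root $o$, $\Phi(\varphi)$ tends in probability to
$$\Phi_\infty(\varphi)=\mathbb E\Big[H(\mu_o)+\langle\mu_o,\theta_o\rangle+\tfrac12\sum_{e\ni o}\big(\langle\mu_e,\theta_e\rangle-I(\mu_e)\big)\Big].$$

**Theorem 1.** *For every model of Definition 1,*
$$\max_\mu\Phi(\mu)\longrightarrow\phi:=\sup_\varphi\Phi_\infty(\varphi)\quad\text{in probability}.$$
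*The supremum is approached by finite look-up tables applied to discretized marks.*

### 2.2 Two elementary properties

For positive pseudo-marginals $\mu,\nu$ write $D_i=D(\mu_i\|\nu_i)$ and $D_{ij}=D(\mu_{ij}\|\nu_{ij})$. For $U\subset V$ let
$$\mathcal B_U(\mu|\nu)=\frac1n\Big[\sum_{i\in U}D_i+\sum_{\text{edges }ij\subset U}(D_{ij}-D_i-D_j)\Big].$$

**Property 1.** *(a) If $U$ induces a tree, then $n\mathcal B_U\ge D_i$ for every $i\in U$.*

*(b) If every $U'\subset U$ spans at most $(1+\eta)|U'|$ edges, then $n\mathcal B_U\ge-\eta\sum_{i\in U}D_i$.*

*Proof.* In (a), $n\mathcal B_U$ is the relative entropy of the two Markov chains on the tree. For (b), $D_{ij}\ge\max(D_i,D_j)$, so each edge term is at least $-\min(D_i,D_j)$. Apply the hypothesis to the sets $\{i\in U:D_i>x\}$ and integrate over $x$. ∎

**Property 2 (Repair).** *Let a law on $[q]^2$ have entries at least $\kappa\ge0$. Prescribe two new marginals with entries at least $q\kappa$. They have a coupling with entries at least $\kappa$ whose $\ell^1$ distance from the old law is at most the sum of the $\ell^1$ changes of the marginals.*

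*Proof.* Subtract $\kappa$ from each entry, move each coordinate by a maximal coupling, and add $\kappa$ back. ∎

## 3. A relation between the Bethe entropy and local averages

### 3.1 Preliminaries

Fix $N$. A *network* is a graph on $V$ whose edges $e=(e^-,e^+)$ are oriented and divided into $N$ matchings $E_1,\dots,E_N$, called classes. Put $p_s=|E_s|/n$. The *pattern* of a node says, for each $s$, whether it is a tail, a head or neither in $E_s$. A *base* $\xi$ is a colouring of $V$ that determines the patterns. We write $\xi\vee w$ for the common refinement of two colourings.

Every object below is a sequence indexed by $n$, and each sequence of colourings has a bounded number of colours. We fix a non-principal ultrafilter and replace scalars by their limits along it, except where $n$ appears explicitly in a counting or probability estimate. A sequence of networks is *thin* if:

- for each $r$ it has $o(n)$ cycles of length at most $r$;
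- for each $\eta>0$ there is $\alpha(\eta)\in(0,1)$ such that, for large $n$, every set $U$ of at most $\alpha(\eta)n$ nodes spans at most $(1+\eta)|U|$ edges.

**Coordinates.** For $e\in E_s$ write
$$\mu_e(\sigma,\sigma')=\chi_{e^-,s}(\sigma,\sigma')+\frac{\mu_{e^-}(\sigma)+\mu_{e^+}(\sigma')}q-\frac1{q^2},$$
where $\chi$ has zero row and column sums. We identify $\mu$ with the vector field $i\mapsto(\mu_i,\chi_{i,1},\dots,\chi_{i,N})$. Coordinates of absent edges are allowed and do not enter $S$.

All vector fields are uniformly bounded. We use $\|x\|^2=\frac1n\sum_i|x_i|^2$ and $\|x\|_1=\frac1n\sum_i|x_i|$, and call $\|x1_U\|^2$ the *mass* of $x$ on $U$. Call $\mu$ *$\kappa$-valid* if $\mu_i\ge q\kappa$, $\mu_e\ge\kappa$ and all $|\chi_{i,s}|\le1$. On such fields $S$ is Lipschitz for $\|\cdot\|_1$. Constants $C$ depend only on $N,q,\kappa$ unless stated otherwise.

**Local averages.** Let $\xi^0=\xi$, and let $\xi^{r+1}(i)$ list the $\xi^r$-colours of $i$ and of its neighbours, class by class. Let $\mathbb E[x|w]$ denote the average of $x$ over each colour class of $w$. A field is *local* if $\|x-\mathbb E[x|\xi^r]\|\to0$ as $r\to\infty$. Lipschitz functions of local fields at neighbouring nodes are local.

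The norms $\|\mathbb E[x|\xi^r]\|$ increase to a limit. If $r_n\to\infty$ slowly enough, the *local average* $\bar x=\mathbb E[x|\xi^{r_n}]$ is therefore local, and $x-\bar x$ is orthogonal to every local field.

Within a class, $\xi^r(e^-)$ determines $\xi^{r-1}(e^+)$ and is determined by $\xi^{r+1}(e^+)$. Hence $\bar\mu_e$ is asymptotically the average of $\mu_e$ given the colour of either end, or of both. By Property 2, a negligible change makes $\bar\mu$ valid when $\mu$ is, with the same lower bound on edge laws. The gradient of $S$ at $\bar\mu$ is local, so
$$S(\bar\mu)-S(\mu)=\mathcal B_V(\mu|\bar\mu).\tag{1}$$

**The annealed entropy.** For a base $w$ put
$$F(w)=H(w)-\sum_sp_sI_s(w).$$
Here $H(w)$ is the entropy of the colour of a uniform node, and $I_s(w)$ is the mutual information between the two colours of a uniform edge of $E_s$. Define $F(w,\mu)$ in the same way, after appending to the colours spins $\sigma$ drawn from $\mu_i$, respectively $\mu_e$.

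**Lemma 1.** *Let $\mu$ have entries bounded away from zero.*

*(a) $F(\xi^r)$ and $F(\xi^r,\mu)$ are non-increasing in $r$, and $F(\xi^r,\mu)-F(\xi^r)\to S(\bar\mu)$.*

*(b) For every colouring $z$, $F(\xi\vee z,\mu)\le F(\xi,\mu)+H(z|\xi,\sigma)$.*

*Proof.* Refining a colouring cannot decrease any $I_s$, which gives (b).

One obtains $\xi^{r+1}$ from $\xi^r$ by steps that append, at one end of each edge of a class $s$, a function of the colour at the other end. Such a step increases $H$ and $p_sI_s$ by the same conditional entropy, with or without spins. This gives monotonicity.

Finally, $F(\xi^r,\mu)-F(\xi^r)$ is the combination of entropies defining $S$, each conditioned on the colours of the nodes involved. It thus tends to $S(\bar\mu)$. ∎

With $f(\xi)=\lim_rF(\xi^r)$, we obtain
$$f(\xi)+S(\bar\mu)=\lim_rF(\xi^r,\mu)\le F(\xi,\mu).\tag{2}$$

**Definition 3 (Deficit).** For a family $\mathcal C$ of partitions of $V$, let
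$$\mathcal Z_k^{\mathcal C}(\xi)=\sum_{w:V\to[k],\ \xi\vee w\in\mathcal C}e^{-nF(\xi\vee w)},\qquad\Lambda^{\mathcal C}(\xi)=\sup_k\lim_n\frac1n\log\mathcal Z_k^{\mathcal C}(\xi).$$
We omit $\mathcal C$ when it contains all partitions. If $\Lambda(\xi)<\infty$, the deficit of $\xi$ is $\mathcal D(\xi)=\Lambda(\xi)+f(\xi)$.

Since $\Lambda(\xi)\ge-F(\xi^r)$, the deficit is non-negative. Informally, it measures how many more colourings of some type the network has than a random network with the same local statistics.

**Lemma 2.** *Let $w$ be a random colouring with law $P$ and at most $k_0$ colours. Any sequence of outcomes avoiding an event of probability at most $2/n$ satisfies*
$$\Lambda^{\mathcal C}(\xi\vee w)\le\Lambda^{\mathcal C}(\xi)+\lim\tfrac1n\log P(w).\tag{3}$$

*Proof.* We have $\sum_w\mathcal Z^{\mathcal C}_k(\xi\vee w)\le\mathcal Z^{\mathcal C}_{k_0k}(\xi)$. By Markov's inequality, $\mathcal Z^{\mathcal C}_k(\xi\vee w)\le nk^2P(w)\mathcal Z^{\mathcal C}_{k_0k}(\xi)$ fails with probability at most $1/(nk^2)$. Sum over $k$. ∎

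In particular, refining a base does not increase $\Lambda$. We may impose (3) for several families and networks at once.

Suppose $\Lambda^{\mathcal C}(\xi)$ is finite and $\gamma>0$. Draw $w$ proportionally to the terms of $\mathcal Z_k^{\mathcal C}(\xi)$, with $k$ large. Then $\zeta=\xi\vee w\in\mathcal C$, and
$$\lim\tfrac1n\log P(w)\le\gamma-F(\zeta)-\Lambda^{\mathcal C}(\xi).\tag{4}$$
We call $\zeta$ a *$\gamma$-optimal refinement in $\mathcal C$*. If $\mathcal C$ is closed under refinement, then (3) and (4) give $\mathcal D(\zeta)\le\gamma$.

### 3.2 Main result

**Theorem 2.** *On a thin sequence of networks, let $\xi$ be a base with $\Lambda(\xi)<\infty$, and let $\mu$ be $\kappa$-valid for some $\kappa>0$. Then*
$$S(\mu)\le S(\bar\mu)+\mathcal D(\xi).$$
*In particular, by (2), $S(\mu)\le\Lambda(\xi)+F(\xi,\mu)$.*

Small fluctuations around $\bar\mu$ are controlled by the Bethe Hessian, through the next lemma. It is proved in Appendix A.

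**Lemma 3.** *For $\varepsilon\in(0,1)$ there are $v_0>0$ and $R_0$, depending only on $\varepsilon,N,q,\kappa$ and $\alpha(\cdot)$, such that the following holds in the setting of Theorem 2 whenever $\|\mu-\bar\mu\|^2\le v_0$.*

*(a) $S(\mu)-S(\bar\mu)\le\mathcal D(\xi)+\varepsilon\|\mu-\bar\mu\|^2$.*

*(b) Let $\delta>0$. Let $O$ be a set of at most $2\delta n$ nodes, determined by $\xi$, whose balls of radius $R_0+2$ are disjoint trees. There is $R\le R_0$ with the following property. Let $U$ be the union of the balls of radius $R$, and $M$ the mass of $\mu-\bar\mu$ outside $U$. Then the mass at distance $R$ or $R+1$ from $O$ is at most $\varepsilon(M+\delta)$, and*
$$S(\mu)-S(\bar\mu)\le\mathcal D(\xi)-\mathcal B_U(\mu|\bar\mu)+C\varepsilon(M+\delta).$$

For large fluctuations we take a smallest extremal counterexample. We then delete a few edges, leave a random label at one end of each, and obtain a strictly worse counterexample.

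### 3.3 Proof of Theorem 2

**Step 1: an extremal counterexample.** Suppose the theorem fails on some thin sequence. Decreasing $\kappa$, assume that the counterexample is $3\kappa$-valid.

An *instance* is a triple $(G,\xi,\mu)$, where $G$ is a spanning subnetwork of this sequence, $\Lambda(\xi)<\infty$, and $\mu$ is $\kappa$-valid. Define its excess, size and weight by
$$X=S(\mu)-S(\bar\mu)-\mathcal D(\xi),\qquad v=\|\mu-\bar\mu\|^2,\qquad T=1+\frac1n\sum_e\Big[1+L\sum_{\sigma,\sigma'}\big(3\kappa-\mu_e(\sigma,\sigma')\big)_+^2\Big].$$
The constant $L$ is fixed in Step 2. By (1), $X\le Cv$, so
$$b=\sup_{v>0}\frac X{Tv}$$
is finite. The counterexample bounds $b$ below by a positive constant independent of $L$. Every instance satisfies $X\le bTv$.

Call a sequence of instances *extremal* if $X/(Tv)\to b$. By Lemma 3(a), its sizes are eventually bounded below, again independently of $L$. Let $v^*>0$ be the least limit of sizes along extremal sequences; it exists by a diagonal argument. Call an extremal sequence *minimal* if $v\to v^*$.

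> **Dichotomy.** Along a minimal sequence, let $\zeta$ refine $\xi$ with $\mathcal D(\zeta)\to0$, and let $\nu$ be the local average of $\mu$ for $\zeta$. Then $\|\mu-\nu\|^2$ has no limit point in $(0,v^*)$.

To see this, consider the instances $(G,\xi,\nu)$ and $(G,\zeta,\mu)$. They satisfy $X=X_1+X_2+\mathcal D(\zeta)$ and $v=v_1+v_2$. By convexity, $T_1\le T_2=T$. Since $X_1\le bTv_1$, we get $X_2\ge bTv_2-o(1)$. A limit point of $v_2$ in $(0,v^*)$ would contradict the definition of $v^*$.

Fix a minimal sequence, and choose $\delta\to0$ along it so slowly that
$$X\ge bTv-o(\delta).\tag{5}$$
From now on $o(\cdot)$ refers to this sequence, the limit in $n$ having been taken first. Fix also a small $\varepsilon$, to be specified at the end, and take $R_0$ from Lemma 3.

**Step 2: three preparations that preserve (5).**

*A margin.* Let $\rho n$ edges have an entry below $2\kappa$. Make their endpoints uniform, and put product laws on all edges meeting these endpoints. Then $X$ and $v$ change by at most $C\rho$. By convexity, $T$ decreases by at least $L\kappa^2\rho$.

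Eventually $bT\le C$, and $bv$ is bounded below independently of $L$. We can therefore fix $L$ so that $X-bTv$ increases by at least $\rho$. This forces $\rho=o(\delta)$. We may thus assume $\mu_e\ge2\kappa$ on every edge. Constants $C$ may now depend on $L$, but not on $\varepsilon$.

*A sparse set of edges.* Since $X\le\log q\,\sum_sp_s$, some class has $p_s$ bounded below. Draw $K\subset E_s$ uniformly among the sets of $\lfloor\delta n\rfloor$ edges whose neighbourhoods of radius $R_0+2$ are disjoint trees. Greedy selection shows that there are at least $\exp n[h_K-O(\delta^2)]$ such sets, where $h_K=p_sh(\delta/p_s)$.

Add the indicator of the endpoints of $K$ to $\xi$. By Lemma 2, $\Lambda$ decreases by at least $h_K-O(\delta^2)$. Marking the tails raises $F(\xi^r,\mu)$ by at most $h_K$, and copying the marks to the heads does not raise it. By (2), $X$ decreases by at most $O(\delta^2)$. The size does not increase, and $X\le bTv$ shows that it changes by $o(\delta)$.

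*A deep base.* Replace $\xi$ by $\xi^r$, with $r$ so large that
$$F(\xi)-f(\xi)=o(\delta),\qquad\|\bar\mu-\mathbb E[\mu|\xi]\|=o(\delta).\tag{6}$$

**Step 3: deleting $K$.** Let $G'=G-K$, and put primes on quantities computed in $G'$. For $w$ refining $\xi$, both ends of an edge of $E_s$ determine whether it lies in $K$. Hence
$$F(w)=F'(w)-\delta I_K(w)-h_K,\tag{7}$$
where $I_K$ is the mutual information across a uniform edge of $K$.

Write $\mathcal D=\mathcal D(\xi)$. Since $I_K(w)\ge I_K(\xi)$, equations (6) and (7) give $\mathcal D'(\xi)\le\mathcal D+o(\delta)$. By (6), the local averages of $\mu$ in $G$ and in $G'$ differ by $o(\delta)$. Thus $(G',\xi,\mu)$ is again a minimal sequence.

Let $\mathcal A$ be the family of partitions $w$ with $\|\mu-\mathbb E[\mu|w]\|^2\le v^*/2$. It is closed under refinement and contains fine quantizations of $\mu$. In $G'$, take an $o(\delta)$-optimal refinement $\zeta$ of $\xi$ in $\mathcal A$, imposing (3) also for $G$. Let $\nu$ be the local average of $\mu$ for $\zeta$ in $G'$. The dichotomy gives $\|\mu-\nu\|\to0$.

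Choose $r$ so large that $\nu$ is within $o(\delta)$ of a function of $\zeta^{r-R_0-1}$, these colourings being formed in $G'$. For a uniform edge $e\in K$, let $\xi^\pm$ and $A^\pm$ be the colours of $e^\pm$ under $\xi$ and $\zeta^r$. Draw $(\sigma^-,\sigma^+)$ from $\mu_e$.

By (3), (4), (7) and Lemma 1,
$$-F'(\zeta)+\delta I(A^-;A^+)+h_K\le-F(\zeta^r)\le\Lambda(\zeta)\le\Lambda(\xi)-F'(\zeta)-\Lambda'^{\mathcal A}(\xi)+o(\delta).$$
Using (6), and (7) for $w=\xi$, this becomes
$$\Lambda'^{\mathcal A}(\xi)+F'(\xi)\le\mathcal D-\delta I(A^-;A^+)+\delta I(\xi^-;\xi^+)+o(\delta).\tag{8}$$

Apply Lemma 3(b) to $(G',\zeta,\mu)$, with $O$ the set of endpoints of $K$. Write $U=U^-\cup U^+$ for the balls around tails and heads, and let $M$ be the mass of $\mu-\nu$ outside $U$. Below, $\mathrm{err}$ denotes any quantity bounded in absolute value by $C\varepsilon(M+\delta)+o(\delta)$. Property 1(a), used at the heads, gives
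$$S'(\mu)\le S'(\nu)-\mathcal B_{U^-}(\mu|\nu)-\delta\big[H(\sigma^+|A^+)-H(\sigma^+|e)\big]+\mathrm{err}.\tag{9}$$

**Step 4: shuffling the balls around the tails.** Let $\pi$ be a uniform permutation of $K$ preserving $A^-$. The balls of radius $R+1$ around $e^-$ and $(\pi e)^-$ are isomorphic, by a unique map preserving classes.

Define $\tilde\mu$ on the $R$-ball of $e^-$ by copying $\mu$ from the ball of $(\pi e)^-$, and put $\tilde\mu=\nu$ outside $U^-$. Give $e^-$ the label $z(e^-)=A^+(\pi e)$, and leave the other nodes blank.

An edge leaving $U^-$ may now have an entry below $\kappa$. Since $\nu_e\ge2\kappa$, this requires a displacement bounded away from zero at its inner end. The boundary estimate of Lemma 3(b) shows that such edges have density $\mathrm{err}$. Repair them by Property 2. Then $\tilde\mu$ is $\kappa$-valid.

Let $\tilde\Delta$ be the field $(\mu-\nu)1_{U^-}$ transported in the same way. By the choice of $r$,
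$$\|\tilde\mu-\nu-\tilde\Delta\|_1=\mathrm{err},$$
and the node marginals contribute only $o(\delta)$ to this error.

The expectation of $\tilde\Delta$ over $\pi$ is an average of $\mu-\nu$ over a local partition, so it vanishes in the limit. The sum of $\tilde\Delta$ over any fixed set has variance $O(n)$. By a diagonal choice, we can fix $\pi$ so that $\tilde\Delta$ is orthogonal to all $\zeta$-local fields and Lemma 2 applies to $z$. With $\tilde\xi=\xi\vee z$, the latter reads
$$\Lambda'^{\mathcal A}(\tilde\xi)\le\Lambda'^{\mathcal A}(\xi)-\delta H(A^+|A^-).\tag{10}$$

Expand $S'$, the weight and $\|\cdot-\bar\mu\|^2$ around $\nu$. The linear terms are $\mathrm{err}$. Inside $U^-$ the remainders are those of $\mu$, permuted, up to $o(\delta)$. Boundary edges contribute $\mathrm{err}$. For the weight and the squared norm, the discarded remainders are non-negative. The size $\tilde v$ and weight $\tilde T$ of $(G',\xi,\tilde\mu)$ therefore satisfy
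$$S'(\tilde\mu)=S'(\nu)-\mathcal B_{U^-}(\mu|\nu)+\mathrm{err},\qquad\tilde v\le v-M+\mathrm{err},\qquad\tilde T\le T-\delta+\mathrm{err}.\tag{11}$$
The local average of $\tilde\mu$ for $\xi$ is within $\mathrm{err}$ of $\bar\mu$ in $\|\cdot\|_1$. Also $\|\tilde\mu-\mu\|\to0$, so $(G',\xi,\tilde\mu)$ is a minimal sequence.

Put $\Gamma=I(\sigma^-;A^+|\xi^-)$. As $A^+$ determines $\xi^+$,
$$I(\sigma^-;\sigma^+|\xi^-,\xi^+)\le\Gamma+I(\sigma^-;\sigma^+|\xi^-,A^+)\le\Gamma+H(\sigma^+|A^+)-H(\sigma^+|\sigma^-,e).$$
The edges of $K$ contribute $\delta[I(\sigma^-;\sigma^+|\xi^-,\xi^+)-I(\sigma^-;\sigma^+|e)]+o(\delta)$ to $S(\mu)-S(\bar\mu)$. Together with (9) and (11), this yields
$$S(\mu)-S(\bar\mu)\le S'(\tilde\mu)-S'(\bar\mu)+\delta\Gamma+\mathrm{err}.\tag{12}$$

**Step 5: the labels compensate for the deleted edges.** We show that
$$S'(\tilde\mu)-S'(\bar\mu)+\delta\Gamma\le\mathcal D+b\tilde T\tilde v+\mathrm{err}.\tag{13}$$
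Passing to a subsequence, one of the following cases always holds.

*Case 1: $\Lambda'(\tilde\xi)=\Lambda'^{\mathcal A}(\tilde\xi)$.* The instance $(G',\tilde\xi,\tilde\mu)$ has size at most $\tilde v$. By the definition of $b$ and (2),
$$S'(\tilde\mu)\le b\tilde T\tilde v+\Lambda'^{\mathcal A}(\tilde\xi)+F'(\tilde\xi,\tilde\mu).$$
The shuffle preserves the joint law of colour, label and spin at the tails. Lemma 1(b) and (6) then give
$$F'(\tilde\xi,\tilde\mu)\le F'(\xi)+S'(\bar\mu)+\delta H(A^+|\xi^-,\sigma^-)+\mathrm{err}.$$
Insert (8) and (10). The coefficient of $\delta$ is $I(\xi^-;\xi^+)-I(A^+;\xi^-,\sigma^-)\le-\Gamma$, which proves (13).

*Case 2: $\Lambda'(\tilde\xi)>\Lambda'^{\mathcal A}(\tilde\xi)$.* In $G'$, take a $\gamma$-optimal refinement $\hat\zeta$ of $\tilde\xi$ among all partitions, where $\gamma=o(\delta)$ is smaller than this gap. Then $\mathcal D'(\hat\zeta)=o(\delta)$. Imposing (3) also for $\mathcal A$ gives $\Lambda'^{\mathcal A}(\hat\zeta)<-F'(\hat\zeta)$.

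By Lemma 1(a), no $\hat\zeta^r$ belongs to $\mathcal A$. Hence the local average $\hat\nu$ of $\tilde\mu$ for $\hat\zeta$ satisfies $\|\tilde\mu-\hat\nu\|^2\ge v^*/2-o(1)$. By the dichotomy, the size $v_1$ of $(G',\xi,\hat\nu)$ tends to zero.

The definition of $b$, applied to $(G',\hat\zeta,\tilde\mu)$, gives
$$S'(\tilde\mu)-S'(\hat\nu)\le b\tilde T(\tilde v-v_1)+o(\delta).$$
Now apply Lemma 3(b) to $(G',\xi,\hat\nu)$, with $O$ the tails of $K$. Since $\hat\zeta$ determines $z$, the mean entropy of $\hat\nu$ on $O$ is at most $H(\sigma^-|\xi^-,A^+)$. That of its local average is $H(\sigma^-|\xi^-)+o(1)$. Property 1(a) thus gives
$$S'(\hat\nu)-S'(\bar\mu)\le\mathcal D-\delta\Gamma+C\varepsilon v_1+\mathrm{err}.$$
Adding the two bounds proves (13), provided $C\varepsilon\le b$.

**Conclusion.** By (11)–(13) and $T-\delta\ge1$,
$$X\le b(T-\delta)(v-M)+\mathrm{err}\le bTv-b(\delta v+M)+C\varepsilon(M+\delta)+o(\delta).$$
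For $C\varepsilon<b\min(1,v^*)/2$, this contradicts (5). ∎

### 3.4 Back to random graphs

Suppose the marks $t_i,u_e$ take finitely many values. Give each edge a random orientation and a uniform class in $[N]$, and delete every edge that meets another edge of its class. W.h.p. at most $2c^2n/N$ edges are deleted. On the resulting network, let $\xi(i)$ record the pattern of $i$, its mark, and the marks of its outgoing edges. Put
$$F_0=H(t)+\sum_sp_s\big[H_s(u)+2-2\log p_s\big],$$
where $H(t)$ and $H_s(u)$ are the empirical entropies on $V$ and $E_s$. The following lemma is proved in Appendix B.

**Lemma 4.** *Let $\mathbb Q$ be the law of the Erdős–Rényi graph with i.i.d. node marks and i.i.d. edge marks. Let $\mathbb P=\mathcal L\cdot\mathbb Q$ be a law with the same unmarked graph. There is $\varepsilon_N\to0$ such that, for each $k$, w.h.p. under $\mathbb P$,*
$$\tfrac1n\log\mathcal Z_k(\xi)\le\tfrac1n\log\mathcal L-F_0+\varepsilon_N.$$
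*Moreover $F(\xi)\le F_0$. If $m=\frac1n\sum_i\mu_i$, and $P_s$ is the law of $(u,\sigma^-,\sigma^+)$ on $E_s$ with first marginal $P_s^u$, then*
$$F(\xi,\mu)\le F_0+H(m)-\sum_sp_sD(P_s\|P_s^u\otimes m\otimes m).$$

*Proof of Theorem 1.* Local convergence gives the lower bound. For the upper bound, approximate $\Theta_0,\Theta$ in $L^1$ by step functions. This changes $\Phi$ and $\Phi_\infty$ uniformly little, so we may assume that the marks take finitely many values.

Suppose that $\max\Phi>\phi+\varepsilon$ with probability bounded below, for infinitely many $n$. Fix $\kappa$ small and $N$ large. By a diagonal argument, choose such realizations that also satisfy the following countably many high-probability conditions:

- the bounds of Lemma 4 with $\mathcal L=1$;
- convergence of the frequencies of marked balls;
- the conditions defining thinness.

The last follow from first moment bounds. For instance, the expected number of small sets spanning too many edges is at most $\sum_{k\le\alpha n}(en/k)^k(eck/2n)^{(1+\eta)k}=o(1)$ when $\alpha$ is small.

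Along this sequence $\mathcal D(\xi)\le\varepsilon_N$. Restrict a maximizer to the network and mix it with the uniform law to obtain a $\kappa$-valid $\mu$, at a small cost. The energy is linear with local coefficients, so it is the same for $\mu$ and $\bar\mu$. Theorem 2 gives $\Phi(\bar\mu)\ge\Phi(\mu)-\varepsilon_N$.

For large $r$, the field $\mathbb E[\mu|\xi^r]$ is close to $\bar\mu$. It is a finite table, whose entries converge along the ultrafilter. Apply the limiting table, replace each edge matrix by the nearest coupling of its marginals, and put product laws on deleted edges. By Property 2, this is a local rule with $\Phi_\infty(\varphi)>\phi$, a contradiction. ∎

## 4. Application to node classification

### 4.1 The Nishimori temperature and the depth of the minimum

Take i.i.d. uniform classes $\sigma_i^*\in\{\pm1\}$. Let the $J_e$ be i.i.d., with $\mathbb E|J|<\infty$ and
$$\mathbb E\big[\operatorname{sign}J\,\big|\,|J|\big]=\tanh(\beta_{\rm N}|J|),\qquad\beta_{\rm N}\ge0.$$
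As in [1], the student observes $\tilde J_{ij}=J_{ij}\sigma_i^*\sigma_j^*$ and uses the interactions $\beta\tilde J_e\sigma\sigma'$. The paramagnetic point has value $\Phi^0_\beta=\log2+\frac1n\sum_e\log\cosh\beta\tilde J_e$. The *depth* of the minimum is
$$\ell_n(\beta)=\max\Phi_\beta-\Phi^0_\beta.$$
If $Z_\beta$ is the partition function, then $\mathcal L=Z_{\beta_{\rm N}}\exp(-n\Phi^0_{\beta_{\rm N}})$ is the likelihood ratio against independent uniform signs.

**Theorem 3.** *For every $\beta\ge0$, $\ell_n(\beta)$ converges in probability to a constant $\ell(\beta)$, and*
$$0\le\ell(\beta)\le\ell(\beta_{\rm N})=\lim\tfrac1n\log\mathcal L.$$
*If $c\,\mathbb E\tanh^2(\beta_{\rm N}J)\le1$, then $\ell(\beta)=0$ for all $\beta$.*

The last case includes symmetric spin glasses. There, at any temperature, no fixed point of belief propagation improves on the paramagnetic free energy by an amount of order $n$.

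*Proof.* Convergence follows from Theorem 1. For the displayed relations we may round $|J|$ to finitely many values and adjust the sign probabilities accordingly. This changes $J$ little in $L^1$, and all quantities are Lipschitz in the weights. We argue along sequences of realizations as in Section 3.4, with edge marks $\tilde J$ and no node marks.

*Upper bound.* Put $\omega_e=\tanh\beta\tilde J_e$, so that $\beta\tilde J_e\sigma\sigma'=\log\cosh\beta\tilde J_e+\log(1+\omega_e\sigma\sigma')$. Let $a$ be the mean spin under $m$. Gibbs' inequality gives
$$\mathbb E_{P_s}\log(1+\omega\sigma^-\sigma^+)\le D(P_s\|P_s^u\otimes m\otimes m)+a^2\,\mathbb E_{P_s}\omega.$$
Sum over $s$ with weights $p_s$, and use $\frac1n\sum_e\omega_e\to0$ in the full graph. Theorem 2 and Lemma 4, with $N\to\infty$ and $\kappa\to0$, yield $\ell_n(\beta)\le\frac1n\log\mathcal L+o(1)$.

*Equality at $\beta_{\rm N}$.* It suffices to show that $\frac1n\log Z_\beta\le\max\Phi_\beta+o(1)$ on the network. We use the pinning lemma [17, 18]: among $n$ random variables with a fixed finite alphabet, one can condition on at most $\sqrt n$ so that the average pairwise mutual information is $O(n^{-1/2})$.

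Apply it under the Gibbs measure to the spins on closed neighbourhoods. Some outcome of probability $e^{-o(n)}$ gives a conditioned measure $P$ with average pairwise information $o(1)$. If $\mu$ denotes its marginals, then
$$\tfrac1n\log Z_\beta=\tfrac1nH(P)+\Phi_\beta(\mu)-S(\mu)+o(1).$$
Let $w$ consist of $k$ independent samples from $P$. Its empirical node and edge laws concentrate. A mixture of i.i.d. $k$-samples has entropy within $O(\log k)$ of $k$ times the mean entropy, because the empirical type is sufficient. Hence $F(\xi\vee w)\le kS(\mu)+O(\log k)$. Gibbs' inequality gives
$$\Lambda(\xi)\ge k\big[\tfrac1nH(P)-S(\mu)\big]-O(\log k).$$
Since $\Lambda(\xi)<\infty$, letting $k\to\infty$ gives $\frac1nH(P)\le S(\mu)$, as required.

*Below the threshold.* For independent uniform $\sigma,\sigma'\in\{\pm1\}^n$,
$$\mathbb E_{\mathbb P}\mathcal L=\mathbb E_{\mathbb Q}\mathcal L^2\le\mathbb E\exp\frac{(\sum_i\sigma_i\sigma_i')^2}{2n}\le n+1.$$
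Thus $\ell(\beta_{\rm N})=0$. ∎

### 4.2 Finding the global minimum without knowing the classes

The rules of Theorem 1 may read $\sigma^*$. For $\pm J$ weights this can be avoided.

**Theorem 4.** *Let $|J|$ be constant, and fix $c,\beta_{\rm N},\beta$ and $\varepsilon>0$. There is a randomized polynomial-time algorithm, depending on these parameters, which reads only $\tilde J$ and w.h.p. returns $\mu$ with $\Phi_\beta(\mu)\ge\max\Phi_\beta-\varepsilon$.*

A *survey of strength $\rho$* is a vector of independent signs $z_i$ with means $\rho\sigma_i^*$, independent of the graph given $\sigma^*$. We use two published results.

- **Weak recovery** [19, 20]. If $c\tanh^2(\beta_{\rm N}|J|)>1$, a polynomial-time algorithm returns signs $\hat\sigma$ with $|\frac1n\sum_i\hat\sigma_i\sigma_i^*|$ bounded below w.h.p.
- **Boundary irrelevance** [21]. Consider the binary symmetric broadcast process on a Poisson Galton–Watson tree, with a survey of positive strength. Given the tree and the survey up to depth $R$, the mutual information between the root spin and the spins at depth $R$ tends to zero as $R\to\infty$.

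Following a rough estimate by a local computation is the strategy of [22].

> **Algorithm 1.**
> 1. If $c\tanh^2(\beta_{\rm N}|J|)\le1$, return the paramagnetic point.
> 2. Hold out each edge with a small probability $\eta$, and orient the held-out edges at random. Run weak recovery on the remaining graph.
> 3. If $i$ has outgoing held-out edges, choose one of them, $ij$, at random and set $z_i=\operatorname{sign}(\tilde J_{ij})\hat\sigma_j$. Otherwise draw $z_i$ uniformly.
> 4. For each $x$ in a fine grid of $[0,1]$, flip the $z_i$ independently with probability $x$. Apply the local rule constructed below to the remaining graph, with product laws on held-out edges.
> 5. Return the candidate with the largest $\Phi_\beta$.

*Proof.* Step 1 is justified by Theorem 3. Otherwise, choose $\eta$ so that the remaining graph is above the threshold. Holding out edges costs $O(\eta)$.

Condition on the remaining graph, $\sigma^*$ and $\hat\sigma$. Up to $o(n)$ changes, the $z_i$ are independent with means $\rho'\sigma_i^*$, where $\rho'$ is a fixed multiple of the overlap. Thus $|\rho'|\ge\rho$ for a constant $\rho>0$. For one grid value, the flipped vector agrees with a survey of strength $\rho$ outside an arbitrarily small fraction of nodes. It therefore suffices to find a nearly optimal local rule that reads only $\tilde J$, such a survey and auxiliary marks.

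Repeat the proof of Theorem 1, now with $\mu$ maximizing $\Phi_\beta-\lambda\|\mu\|^2$ among $\kappa$-valid fields on the network. Choose it as a function of the observations. Comparison with $\bar\mu$ gives
$$\lambda\|\mu-\bar\mu\|^2\le\varepsilon_N.$$
Take $\lambda,\kappa$ small and then $N$ large. Then $\mu$ is nearly optimal, and it lies within an arbitrarily small distance $\gamma$ of a table $g$ that reads $\tilde J$ and $\sigma^*$.

Let $g_R$ be the conditional expectation of $g$ given the observations in the ball of radius $R$, computed on the tree. Let $g_R^+$ condition also on the spins at distance $R$. Boundary irrelevance, applied to the subtrees hanging from the ball read by $g$, gives $\|g_R^+-g_R\|\to0$.

The posterior is a Markov field. Given the observations, the values of $g-g_R^+$ at nodes with tree neighbourhoods are centred, and uncorrelated at distance greater than $2R$. Hence $\langle\mu,g-g_R^+\rangle\to0$ in probability. By linearity in $g$, these are countably many conditions, which we impose on our sequence of realizations.

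Since $g_R$ is orthogonal to $g-g_R$,
$$\|g-g_R\|^2=\langle g-\mu,g-g_R\rangle+o_R(1).$$
Thus $\|\mu-g_R\|\le2\gamma+o_R(1)$. The degrees have bounded second moment, so the modulus of continuity of $\Phi_\beta$ does not depend on $N$. Use uniform marginals on unusually large or non-tree balls, and repair the edges. This turns $g_R$ into the required finite table. ∎

### 4.3 Sparsified kernel matrices

The correlation clustering of [1] uses weights $\mathcal K(t_i,t_j)$ evaluated on a sparse random set of pairs. These weights are dependent and need not follow a Nishimori law. For a fixed feature distribution and an integrable kernel, they satisfy Definition 1 exactly. So does any further thinning of the edges according to similarity, since a discarded edge is a zero interaction.

Here the features are observed, so the tables of Theorem 1 can be evaluated directly. At every temperature, they minimize the Bethe free energy within $\varepsilon n$ in linear time, w.h.p.

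## 5. Conclusion

The picture of [1] extends from the Hessian to the global minimum. On sparse Erdős–Rényi graphs, solutions that depend on the whole graph gain nothing at leading order over local rules that know the features.

Several questions remain open. The proof gives neither a rate of convergence nor a bound on the radius of the rules. It does not show that every minimizer is local, or that $\beta_{\rm N}$ is the only maximizer of $\ell$. Away from $\beta_{\rm N}$, the Bethe minimum need not equal the true free energy. Finally, nearest-neighbour graphs with many short cycles are not covered.

## Appendix A. Small fluctuations and the Bethe Hessian

We prove Lemma 3. Put $\Delta=\mu-\bar\mu$. Let $U$ be any set determined by some $\xi^r$. Let $M$ be the mass of $\Delta$ outside $U$, and $M_\partial$ its mass on the endpoints of edges leaving $U$. We first show that, for $M\le v_0$,
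$$\mathcal B_{U^c}(\mu|\bar\mu)\ge-\mathcal D(\xi)-\varepsilon M-CM_\partial.\tag{14}$$

Always $\mathcal B_{U^c}\ge-CM$. It therefore suffices to prove that, for small $M$, the inequality $\mathcal B_{U^c}<-\varepsilon M-CM_\partial$ forces $\mathcal D(\xi)\ge d_0$, with $d_0>0$ independent of $M$. Assume this inequality. Let $\mathcal H$ be the Hessian of $-nS$ at $\bar\mu$, and put $Q(y)=\frac12\langle y,\mathcal Hy\rangle$, with the normalized inner product. Note that $\|\mathcal H\|\le C$.

**Removing large entries.** Put $y^*=\Delta1_{U^c}/\sqrt M$. Fix $\eta$ small compared with $\varepsilon$, and let $V_\eta=(N+1)^{\lceil2/\eta\rceil+2}$. Define levels $a_0=1/\alpha(\eta)$ and $a_{k+1}=a_kV_\eta/\eta^2$. Among the first $\lceil\eta^{-4}\rceil$ pairs of consecutive levels, there is a pair $a<a'$ such that $y^*$ has mass at most $\eta^4$ on $\{a<|y^*|\le a'\}$.

Let $W$ consist of the nodes of $U^c$ within distance $j$ of $\{|y^*|>a'\}$. Choose $1\le j\le\lceil2/\eta\rceil$ so that the mass of $y^*$ at distances $j$ and $j+1$ is at most $\eta$. The density of $W$ is at most $V_\eta/a'^2\le\alpha(\eta)$. Put $y^0=y^*1_{W^c}$. Property 1(b) on $W$ and a Taylor expansion on $U^c\setminus W$ give
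$$\mathcal B_{U^c}\ge MQ(y^0)-C(\eta+a'\sqrt M)M-CM_\partial.$$

The local average of $y^*$ is zero. Hence $\|\bar y^0\|_1\le\|y^*1_W\|_1\le\eta^2/a$, and
$$\|\bar y^0\|^2=\langle y^0,\bar y^0\rangle\le a\|\bar y^0\|_1+\eta^2\le2\eta^2.$$
Taking $\eta$ and then $v_0$ small, the field $y=y^0-\bar y^0$ satisfies
$$\bar y=0,\qquad|y_i|\le2a',\qquad Q(y)\le-\varepsilon/2.$$

**The negative spectrum is small.** Let $\mathcal H_-=\min(\mathcal H,0)$. By Property 1(a), the compression of $\mathcal H$ to a ball is positive semidefinite whenever the next larger ball is a tree. For a polynomial of degree $k$, its diagonal block at $i$ is the same for $\mathcal H$ and for the compression to the $k$-ball of $i$. Approximating $\min(x,0)^2$ by polynomials and using thinness, we get
$$\tfrac1n\operatorname{tr}\mathcal H_-^2\to0.$$

**A few samples capture the negative part.** Work in orthonormal coordinates. Independently with probability $p$, let $z_i$ be a vector of signs with mean $y_i/(2a')$; otherwise let $z_i=0$. Then $\hat y=2a'z/p$ is unbiased and has independent bounded entries. Therefore $\mathbb E\|\mathcal H_-(\hat y-y)\|^2\to0$. Fix outcomes for which this norm tends to zero and the sampled nodes have density $p$.

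Let $y'$ be the local average of $y$ for $\xi\vee z$, and put $y''=y-y'$. Polynomials in $\mathcal H$ preserve local fields and approximate $\mathcal H_-$ in operator norm. Thus
$$\langle y'',\mathcal H_-y''\rangle=\langle y'',\mathcal H_-(\hat y-y')\rangle=0.$$
It follows that $Q(y'')\ge0$. Also $Q(y)=Q(y')+Q(y'')$, so $Q(y')\le-\varepsilon/2$.

**Producing a deficit.** Choose $\tau>0$ small in terms of $a',\varepsilon,N,q,\kappa$ only. Then $\mu'=\bar\mu+\tau y'$ has entries at least $\kappa/2$, and
$$S(\mu')-S(\bar\mu)\ge\tau^2\varepsilon/2-C(\tau a')^3\ge\tau^2\varepsilon/4.$$
This field is local for $\xi\vee z$, and its local average for $\xi$ is $\bar\mu$. By (2) and Lemma 1(b),
$$-\Lambda(\xi)+S(\mu')\le f(\xi^r\vee z)+S(\mu')\le F(\xi^r,\mu')+H(z).$$
Letting $r\to\infty$ gives $\mathcal D(\xi)\ge\tau^2\varepsilon/4-H(z)$. Since $H(z)\to0$ as $p\to0$, this proves (14).

**End of the proof.** Part (a) is (14) with $U=\emptyset$, combined with (1).

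For (b), let $x_R$ be $\delta$ plus the mass of $\Delta$ at distance greater than $R$ from $O$. Suppose that $x_{R-1}-x_{R+1}>\varepsilon x_R$ for all $1\le R\le R_0$. Since $x_0-x_2\le C\delta$, the case $R=1$ gives $x_0\le C\delta/\varepsilon$. Moreover $(1+\varepsilon)x_{R+1}<x_{R-1}$. For large $R_0$ this contradicts $x_R\ge\delta$.

Some $R\le R_0$ therefore has boundary mass at most $\varepsilon(M+\delta)$. Part (b) follows from (1), (14) and $|\mathcal B_V-\mathcal B_U-\mathcal B_{U^c}|\le CM_\partial$. ∎

## Appendix B. The deficit of a random graph

We prove Lemma 4. Fix the number of nodes of each colour, and the number of edges of each class joining each pair of colours. By Stirling's formula, at most $n^{O(1)}e^{nF}\prod_s|E_s|!$ coloured networks have these counts. There are polynomially many choices of counts, so
$$\sum_{\text{marked networks}}\frac{\mathcal Z_k(\xi)}{\prod_s|E_s|!}\le n^{O(1)}.$$

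Give an edge with specified orientation, class and mark $u$ the weight $\frac c{2Nn}\mathbb Q(u)$. These weights sum to at most $cn/2$. To a graph with at most $2c^2n/N$ deleted edges, assign $\mathcal Z_k(\xi)/\prod_s|E_s|!$ times the product of the weights of its deleted edges. The total assigned mass is at most
$$n^{O(1)}\sum_{j\le2c^2n/N}\frac{(cn/2)^j}{j!}\le e^{n\varepsilon_N/2},\qquad\varepsilon_N\to0.$$

By Markov's inequality, w.h.p. the mass of the observed graph is at most $ne^{n\varepsilon_N/2}\mathcal L\,\mathbb Q(G)$. Cancel the weights of the deleted edges, and bound the log-probabilities of the marks by minus their empirical entropies. With $x=c/2N$,
$$\tfrac1n\log\mathcal Z_k\le\tfrac1n\log\mathcal L-H(t)-\sum_sp_sH_s(u)+\sum_s\big[p_s\log(p_s/e)+p_s\log x-x\big]+\varepsilon_N.$$
The inequality $p\log x-x\le p\log p-p$ gives the first claim.

For the remaining claims, let $P_s^\pm$ be the law of $\sigma^\pm$ under $P_s$. Since $h(p)\le p(1-\log p)$, the indicator of being a tail or a head of class $s$ has conditional entropy given $\sigma$ at most
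$$p_s\big[1-\log p_s-D(P_s^\pm\|m)\big].$$
The outgoing mark contributes at most $p_sH_s(u|\sigma^-)$. The mutual information subtracted for class $s$ is at least $I_s(u,\sigma^-;\sigma^+)$. Finally,
$$D(P_s\|P_s^u\otimes m\otimes m)=I_s(u;\sigma^-)+I_s(u,\sigma^-;\sigma^+)+D(P_s^-\|m)+D(P_s^+\|m).$$
Summing gives the bound on $F(\xi,\mu)$. The same computation without spins gives $F(\xi)\le F_0$. ∎
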